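# A short proof of certified learning under instance-targeted poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Karbasi and Mahmoody showed that every PAC learnable class remains learnable, with certified predictions, against an adversary who knows the test instance and the learner's randomness, replaces $o(m)$ of the $m$ training examples, and reorders the result. We give a short, self-contained proof. Our learner arranges the examples on a circle in hash order and takes a majority vote over all windows of a fixed length. Each window is a clean sample of exactly the right size, and one replacement destroys few windows. This removes the occupancy analysis and the two-stage structure of the original proof. It keeps universal certification and polynomial running time, and it improves the sample bound. We also give a short proof of the impossibility result for linear budgets.

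## 1 Introduction

A PAC learner is promised independent examples from the distribution on which it will be tested. A poisoning adversary breaks this promise by editing the training set. The attack is *instance-targeted* if the edits are chosen for one test instance, which the adversary knows and the learner does not. Gao, Karbasi and Mahmoody [GKM21] formalized PAC learning and certification under such attacks. Their main result is that sublinear budgets can always be tolerated, whereas linear budgets in general cannot.

**Problem setup.** We are given an arbitrary PAC learner as a black box. It may be improper, randomized, and sensitive to the order of its input. We want a new learner that returns, with each prediction, a number of replacements that cannot change it. This certificate must be valid for every training set. For a typical training set, most predictions must be correct and certified up to the adversary's budget $b$. The transformation must also preserve polynomial time.

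**Main question.** If the adversary kept the examples in place, one could cut the training set into blocks and vote. The difficulty is that it may reorder them. The proof in [GKM21] first treats attacks that preserve the order, and then hashes the examples into buckets. Some buckets may be too small to learn from. The proof therefore needs a balls-and-bins estimate, a union bound over rounds, a counting argument, a rule for discarding buckets, and a second analysis with a random number of voters. Can these steps be avoided?

**Our contribution.** We show that they can.

*Sublinear budgets.* Sorting by a random hash undoes any reordering. The sorted list cannot be cut into disjoint blocks, since one deletion would shift all later blocks. So we use *all* windows of $n$ cyclically consecutive examples, a family that shifting does not affect. There are always exactly $m$ voters, each sees exactly $n$ examples, and a replacement destroys at most $2n$ of them. The overlap between windows costs one use of convexity (Theorem 3.2). The computational price is that we train $m$ sub-models instead of $O(\sqrt{mb})$.

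Our sample bound implies the one printed in [GKM21] for all $\varepsilon\le 1/5$. For larger $\varepsilon$ the printed bound can be false because of a misplaced constant, and we obtain its corrected form (Remark 3.3).

*Linear budgets.* We recover the lower bound of [GKM21], with the same constants, from finitely many points on a circle (Theorem 3.6). The adversary just flips the copies of its target.

### 1.1 Related work

Certification by a vote over hash buckets is due to Levine and Feizi [LF21]. From [GKM21] we keep the numbering of repeated examples, the use of $m$-wise independent hashing, and the averaging step that turns a small average risk into a large majority.

Hanneke et al. [HKMMM22] use partitioning and voting to obtain optimal error rates for binary classes. Their theorem bounds the expected error under Hamming perturbations of an ordered sample, so it does not cover reordering. Bagging [JCG21] is insensitive to order, but its exact vote takes exponential time, and its sampled certificates can fail.

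The construction closest to ours is the finite aggregation of Wang, Levine and Feizi [WLF22]. It trains on overlapping unions of hash buckets chosen by cyclic offsets, so its sub-samples still have variable sizes. Sorting by hash to fix a canonical order appears in [WF23].

Our other ingredients are classical. The hash circle is familiar from consistent hashing [KLL+97]. The fact that an edit destroys few windows underlies $q$-gram string matching [Ukk92]. Writing a dependent sum as an average of independent sums is Hoeffding's device [Hoe63, Section 5]. Our contribution is to combine these so that bucket sizes never arise. We are not aware of an earlier use of this learner.

## 2 Definitions

**Basic definitions and notation.** Let $\mathcal X$ be the instance space and $\mathcal Y$ an arbitrary label set. A training set $S$ is a sequence of examples from $\mathcal X\times\mathcal Y$. The risk of $h:\mathcal X\to\mathcal Y$ is $\mathrm{Risk}(h,D)=\Pr_{(x,y)\sim D}[h(x)\ne y]$. A distribution $D$ is *realizable* by a class $\mathcal H$ if some $h\in\mathcal H$ has risk zero.

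A learner $\mathsf{Lrn}$ is a *PAC learner* for $\mathcal H$, with positive integer sample complexity $m_{\mathsf{Lrn}}$, if the following holds. For every realizable $D$ and every $n\ge m_{\mathsf{Lrn}}(\varepsilon,\delta)$, its output on $S\sim D^n$ has risk at most $\varepsilon$ with probability at least $1-\delta$ over $S$ and its coins.

A random function is *$m$-wise independent* if its values at any $m$ distinct inputs are independent and uniform. As in [GKM21], on an abstract domain we take it to be a random oracle; Remark 3.5 shows how to do without one. In statements about running time, examples are bit strings of a fixed length and we use Fact A.1.

**Adversary classes.** The set $\mathcal Rep_k(S)$ consists of all sequences obtained from $S$ by replacing at most $k$ examples and then permuting arbitrarily. Its subset $\mathcal Flip_k(S)$ allows the replacements to change labels only.

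**Definition 2.1** (Targeted risk). For a learner with randomness $r$ and an adversary class $\mathcal A$, let $\mathrm{Risk}_{\mathcal A}(S,r,D)$ be the probability over $(x,y)\sim D$ that some $S'\in\mathcal A(S)$ makes the learner, run with the same $r$, predict a label other than $y$ on $x$. ◇

**Definition 2.2** (Certification). A *universal certifying learner* outputs a predictor that maps each $x$ to a label and an integer $k\ge0$. For every $r$, $S$ and $x$, training with the same $r$ on any $S'\in\mathcal Rep_k(S)$ must give the same label on $x$. Its *certified correctness* $\mathrm{CCor}_{\mathcal Rep_b}(S,r,D)$ is the probability over $(x,y)\sim D$ that the label is $y$ and $k\ge b$. ◇

The formal definition in [GKM21] only asks for stability under fewer than $k$ replacements, so ours implies theirs. It also gives $\mathrm{Risk}_{\mathcal Rep_b}\le 1-\mathrm{CCor}_{\mathcal Rep_b}$.

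## 3 Our results

We first prove the positive result and compare it with the original statement. We then turn to linear budgets.

### 3.1 Distribution-independent learning

**Definition 3.1** (The function $\lambda$ of [GKM21]). Let $b(m)=o(m)$ be an integer budget with $1\le b(m)\le m$. Then $\lambda(z)$ is the least positive integer such that $m/b(m)\ge z$ for all $m\ge\lambda(z)$. ◇

**Theorem 3.2** (Certified learning for sublinear budgets). *Let $\mathsf{Lrn}$ be a PAC learner for $\mathcal H$, and let $b(m)=o(m)$ be a given budget. There is a universal certifying learner $\mathsf{Rob}$ with the following property. For $\varepsilon,\delta\in(0,1)$, put $M=m_{\mathsf{Lrn}}(\varepsilon/12,\varepsilon/12)$ and*

$$m_{\mathsf{Rob}}(\varepsilon,\delta)=\max\left\{\lambda\big(\max\{M^2,144\}\big),\ \Big(\frac{18}{\varepsilon}\ln\frac2\delta\Big)^2\right\}.$$

*Then for every realizable $D$ and every $m\ge m_{\mathsf{Rob}}(\varepsilon,\delta)$,*

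$$\Pr_{S\sim D^m,\,r}\big[\mathrm{CCor}_{\mathcal Rep_{b(m)}}(S,r,D)\ge1-\varepsilon\big]\ge1-\delta.$$

*If $b(m)=O(m^{1-c})$ for a constant $c>0$, then $\mathsf{Rob}$ inherits polynomial sample complexity and polynomial running time from $\mathsf{Lrn}$.*

*Proof.* Write $b=b(m)$ and $n=\lfloor\sqrt{m/b}\rfloor$.

**The learner.** A *token* is a pair $(e,j)$, where $e$ is an example and $1\le j\le m$. Represent $S$ by the set of $m$ tokens

$$T(S)=\{(e,j): e\text{ occurs at least }j\text{ times in }S\}.$$

The randomness $r$ is an $m$-wise independent function that assigns to each token a *key* in $\{1,\dots,4^m\}$ and a string of coins for $\mathsf{Lrn}$. Think of all possible tokens as placed around a circle in order of their keys, with ties broken by a fixed order. This placement depends only on $r$.

1. From each token of $T(S)$, read $n$ consecutive tokens of $T(S)$ clockwise. These $m$ sequences are the *windows* of $S$.
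2. Train one sub-model per window, by running $\mathsf{Lrn}$ on its examples with the coins of its first token. Let $v_S(x,y)$ be the number of sub-models that predict $y$ on $x$.
3. On input $x$, if some $y$ has $v_S(x,y)>m/2$, output $y$ and the largest integer $k$ with $v_S(x,y)-2nk>m/2$. Otherwise output a fixed label and $k=0$.

**Every certificate is valid.** Fix $r$, $S$ and $S'\in\mathcal Rep_k(S)$. A permutation leaves the token set unchanged, and a replacement removes one token and adds one. Hence $|T(S)\triangle T(S')|\le2k$.

Each window of $S$ spans a closed arc, from its first token to its last. Every point of the circle lies on at most $n$ of these arcs. A window whose arc avoids $T(S)\triangle T(S')$ is also a window of $S'$, and it gives the same sub-model. Therefore

$$v_{S'}(x,y)\ge v_S(x,y)-2nk\qquad\text{for all }x,y.\tag{1}$$

So a majority label with certificate $k$ keeps its strict majority. The default certificate $0$ is valid because the output depends only on $r$ and $T(S)$.

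**The average risk is small.** Let $m\ge m_{\mathsf{Rob}}(\varepsilon,\delta)$ and $t=\lfloor m/n\rfloor$. We have $\sqrt{m/b}\ge\max\{M,12\}$ and $m/n\ge\sqrt{mb}\ge\frac{18}{\varepsilon}\ln\frac2\delta$. Since $\frac2\varepsilon\ln\frac2\delta>1$, it follows that

$$n\ge M,\qquad m\ge12nb,\qquad t\ge\frac{16}{\varepsilon}\ln\frac2\delta.\tag{2}$$

Draw $S\sim D^m$, and give the position holding the $j$-th copy of $e$ the key and coins of $(e,j)$. These $m$ tokens are distinct whatever $S$ is. So the examples, keys and coins at the $m$ positions are mutually independent. Some two keys coincide with probability at most $\binom m2 4^{-m}\le2^{-m}$.

Condition on any distinct values of the keys. The windows now occupy fixed positions of $S$. Thus each window is a sample from $D^n$ with fresh coins, and disjoint windows are mutually independent.

Number the windows clockwise modulo $m$. Let $R_i\in[0,1]$ be the risk of the $i$-th sub-model, and let $\bar R$ be the average of the $R_i$. Since $n\ge M$, we have $\mathbb E R_i\le\varepsilon/12+\varepsilon/12=\varepsilon/6$. Each sum

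$$Z_i=R_i+R_{i+n}+\dots+R_{i+(t-1)n}$$

involves $t$ disjoint windows, and the average of the $Z_i$ is $t\bar R$. By convexity, and since $2^u\le1+u$ on $[0,1]$,

$$\mathbb E\,2^{t\bar R}\le\frac1m\sum_{i=1}^m\mathbb E\,2^{Z_i}\le(1+\varepsilon/6)^t\le \mathrm e^{\varepsilon t/6}.\tag{3}$$

Markov's inequality gives $\Pr[\bar R>\varepsilon/3]\le(\mathrm e/4)^{\varepsilon t/6}\le \mathrm e^{-\varepsilon t/16}$. Removing the conditioning and using (2),

$$\Pr_{S,r}[\bar R>\varepsilon/3]\le2^{-m}+\mathrm e^{-\varepsilon t/16}\le2\mathrm e^{-\varepsilon t/16}\le\delta.$$

**Most predictions are correct and certified.** Fix $S$ and $r$ with $\bar R\le\varepsilon/3$. The fraction of wrong votes on $(x,y)\sim D$ has mean $\bar R$. By Markov's inequality, it is below $1/3$ with probability at least $1-\varepsilon$. In that case (2) gives

$$v_S(x,y)>2m/3\ge m/2+2nb,$$

so the output is $y$ with a certificate of at least $b$.

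**Efficiency.** If $b(m)\le Cm^{1-c}$, then $\lambda(z)\le\lceil(Cz)^{1/c}\rceil$. So $m_{\mathsf{Rob}}$ is polynomial whenever $m_{\mathsf{Lrn}}$ is. Training consists of $m$ hash evaluations, one sort, and $m$ calls to $\mathsf{Lrn}$. A prediction and its certificate need one evaluation of each sub-model. ∎

The next three remarks are not used in the proof.

**Remark 3.3** (Comparison with the original bound). Theorem 3.4 of the full version of [GKM21] states the sample bound $576\,\lambda(p)$, where

$$p=\max\left\{M^2,\ \frac1{4\varepsilon^2},\ \frac{9\ln^2(2/\delta)}{16\,\varepsilon^4},\ \frac{\log_2(2/\delta)}{576}\right\}.$$

The function $\lambda$ is nondecreasing and satisfies $\lambda(z)\ge z$. Also $576p\ge\max\{144,(\frac{18}{\varepsilon}\ln\frac2\delta)^2\}$. This has two consequences.

- We have $m_{\mathsf{Rob}}\le576\,\lambda(p)$ whenever $p\ge144$. In particular, this holds for every $\delta$ when $\varepsilon\le1/5$ or $M\ge12$.
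- We have $m_{\mathsf{Rob}}\le\lambda(576p)$ for all $\varepsilon$ and $\delta$. This is the form that the calculation in [GKM21] calls for, since it needs $\sqrt{m/b}/24\ge M$.

Some restriction on the first form is necessary. Let $\mathcal H$ consist of the $20$ functions from one point to $20$ labels, so that $M=1$. Take $\varepsilon=0.99$, $\delta=0.9$ and $b(m)=\min\{m,576\}$. Then $p=1$ and $576\,\lambda(p)=576$. At $m=576$, fix a training set $S_0$ that contains every label. Fewer than $b$ replacements turn any clean sample into $S_0$. Any learner predicts some label on $S_0$ with probability at most $1/20$. When that label is the true one, the learner fails with probability at least $0.95>\delta$.

**Remark 3.4** (Other window lengths). The proof uses the choice of $n$ only through (2). A learner that is told $\varepsilon$ can take $n=M$. Its sample complexity is then at most $\max\{\lambda(12M),\,M\lceil\frac{16}{\varepsilon}\ln\frac2\delta\rceil\}$.

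**Remark 3.5** (Removing the hash function). If running time is ignored, no oracle is needed on any domain. Redefine $v_S(x,y)$ as $m$ times the probability that $\mathsf{Lrn}$ predicts $y$ on $x$ when run with fresh coins on a uniformly random sequence of $n$ distinct positions of $S$. This is an exact bagging vote, in the spirit of [JCG21].

This vote ignores the order of $S$. It satisfies (1), because the random sequence meets $k$ given positions with probability at most $nk/m$. Its average risk is the mean of the earlier $\bar R$ over distinct keys and coins, so (3) still holds by convexity. The rest of the proof is unchanged, and the resulting learner is deterministic.

### 3.2 Limits of distribution-independent learning

A homogeneous halfspace is a classifier $x\mapsto\operatorname{Sign}\langle\omega,x\rangle$. The following is Theorem 3.7 of the full version of [GKM21]. As in their proof, the attack turns the training set into a clean sample from another realizable distribution. We replace their randomly positioned arcs by single points, which form a star set in the sense of Hanneke and Yang [HY15].

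**Theorem 3.6** (Linear budgets defeat every learner of halfspaces). *Let $\beta,\sigma\in(0,1)$ and $d\ge3$. There is a realizable distribution $D$ on the unit sphere of $\mathbb R^d$ such that, for every PAC learner $\mathsf{Lrn}$ of homogeneous halfspaces, proper or not, and every $m\ge m_{\mathsf{Lrn}}(\beta\sigma/6,\sigma/2)$,*

$$\Pr_{S\sim D^m,\,r}\big[\mathrm{Risk}_{\mathcal Flip_{\beta m}}(S,r,D)\ge1-\sqrt\sigma\big]\ge1-\sqrt\sigma.$$

*Proof.* We work in the first three coordinates. Let $k=\lceil2/(\beta\sigma)\rceil$, so that $\beta\sigma/6<1/k\le\beta\sigma/2$. Choose distinct unit vectors $u_1,\dots,u_k\in\mathbb R^2$ and put $x_i=(u_i,1)/\sqrt2$.

Let $D$ be uniform on these points with all labels $-1$. It is realized by $\omega=(0,0,-1)$. Let $D_i$ be the same distribution with $x_i$ relabeled $+1$. It is realized by $\omega=(u_i,-\gamma)$ for any $\gamma$ with $\max_{j\ne i}\langle u_i,u_j\rangle<\gamma<1$.

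On target $x_i$, the adversary flips the label of every copy of $x_i$ in $S$. The result is distributed as $D_i^m$. The attack can fail in two ways.

- There are more than $\beta m$ copies. Their expected number is $m/k\le\beta\sigma m/2$, so this has probability at most $\sigma/2$.
- The learner still predicts $-1$ on $x_i$. Its risk on $D_i$ is then at least $1/k>\beta\sigma/6$, which has probability at most $\sigma/2$.

Averaging over $i$ gives $\mathbb E_{S,r}[1-\mathrm{Risk}_{\mathcal Flip_{\beta m}}(S,r,D)]\le\sigma$. Markov's inequality completes the proof. ∎

## A Useful facts

**Fact A.1** (Standard; see [WC81]). *An $m$-wise independent function from $\{0,1\}^\ell$ to $\{0,1\}^s$ can be sampled and evaluated in time polynomial in $m$, $\ell$ and $s$.*

*Proof.* Let $q=\max\{\ell,s\}$, and view the inputs as distinct elements of $\mathbb F_{2^q}$. Choose a uniformly random polynomial of degree less than $m$ over this field. By interpolation, its values at any $m$ distinct points are independent and uniform. Output the first $s$ bits of the value. ∎

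In Theorem 3.2, $\ell$ is the length of a token, and $s$ is $2m$ plus the number of coins that $\mathsf{Lrn}$ uses on $n$ examples.
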